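# The Price of Dynamic Inconsistency in Robust Bayes Treatment Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** When payoffs are partially identified, the robust Bayes rule that is optimal before seeing the data need not be optimal afterwards. We determine how severe this conflict can be, for arbitrary likelihoods, reduced-form priors, and identified sets.

With two treatments, there is always one rule whose worst-case regret is within a factor $4/3$ of optimal both ex ante and after almost every data realization. The factor is sharp, even in Gaussian models. With $K$ treatments, an ex-ante factor $\alpha$ and an ex-post factor $\beta$ can be guaranteed together if, and only if, $\alpha\ge1+(K-1)(\sqrt\beta-\sqrt{\beta-1})^2$.

These rules use the sampling design. Among procedures that obey the likelihood principle, the best ex-ante guarantee is exactly $5/4+\sqrt{(79-17\sqrt{17})/128}\approx1.514$ with two treatments and is $K-\log K+O(1)$ in general. The usual conditional $\Gamma$-minimax rule guarantees only $2$ and $K$. With two treatments, the optimal guarantee is attained by clipping that rule to an interval computed from the posterior.

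## 1 Introduction

A policy maker has to choose a treatment using data that only bound its effect. She is willing to put a prior on the identified parameters, and she guards against the worst case over the rest, as proposed by Giacomini and Kitagawa (2021). She must then decide when to take the worst case. Taking it before the data arrive gives the *$\Gamma$-minimax regret* ($\Gamma$-MMR) rule. Taking it afterwards gives the *$\Gamma$-posterior expected regret* ($\Gamma$-PER) rule, also called conditional $\Gamma$-minimax.

Aradillas Fernández, Montiel Olea, Qiu, Stoye, and Tinda (2025, henceforth AMQST) solve both problems for two treatments, a Gaussian likelihood, and a symmetric two-point prior on the reduced form. They find that the solutions often differ, and they call for a better understanding of the two criteria's relative merits. This matters in practice. The ex-ante criterion is the classical benchmark, but the ex-post criterion is easier to compute and is widely used (Christensen, Moon, and Schorfheide, 2022; Kitagawa and Martinalli, 2026; Vilfort, 2026).

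This paper asks how much is at stake and whether the policy maker has to choose at all. We measure a rule by the ratio of its worst-case regret to the best attainable under each criterion. The main findings are these:

- **The criteria can be approximately reconciled, and we find the exact trade-off.** With two treatments, a $\Gamma$-PER rule can nearly double ex-ante regret, and a $\Gamma$-MMR rule can be worse by an arbitrarily large factor ex post. An explicit compromise is within $4/3$ of both optima. Theorem 1 gives the whole frontier for any number $K$ of treatments. The best common factor grows like $\sqrt K/2$.

- **Ignoring the sampling design has a price, and $\Gamma$-PER pays more than necessary.** Much of the appeal of $\Gamma$-PER is that it needs only the posterior. With two treatments, no procedure obeying the likelihood principle can guarantee an ex-ante factor below $\rho^*\approx1.514$, and we construct one that guarantees $\rho^*$ (Theorem 2). With $K$ treatments, we determine the best factor up to an additive $3/2$ (Theorem 3).

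- **The same constants measure how close one can come to full dynamic consistency.** The rules in Theorems 2 and 3 keep their guarantees conditional on every event in the sample space. The lower bounds apply to any rule with this property, even one that uses the design.

That multiple-prior criteria are dynamically inconsistent is well known; see Epstein and Schneider (2003), Hanany and Klibanoff (2007), and Grünwald and Halpern (2011). Giacomini, Kitagawa, and Read (2021) discuss the issue under partial identification. Lim (2026) characterizes the sets of priors for which conditioning preserves comparisons with data-independent rules. Lim and Park (2026) restore consistency by changing the ex-ante criterion. We keep both criteria and bound the loss. We are not aware of earlier bounds of this kind for statistical decision rules.

Several ingredients have precedents. Compromising between two criteria goes back to Hodges and Lehmann (1952). Iancu, Petrik, and Subramanian (2015) study multiplicative approximations of a risk measure by time-consistent ones. Inequality (2.2) below, and the factor $K$ that it immediately yields, adapt the midpoint argument of robust optimization (Kasperski and Zieliński, 2006; Chassein and Goerigk, 2016; see also Bertsimas, Goyal, and Sun, 2011). Proving a global ratio by integrating a pointwise inequality resembles the smoothness method of Roughgarden (2015). Our Gaussian example uses the critical regime for detecting one of many orthogonal signals (Burnashev and Begmatov, 1990).

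Section 2 describes the framework, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Framework

### 2.1 Actions, Payoffs, and Priors

There are $K\ge2$ treatments. An *action* is a vector $a$ of assignment probabilities in the simplex $\Delta\subset\mathbb R^K$, whose vertices are $e_1,\dots,e_K$. Treatment $j$ yields welfare $W(j,\theta)$ in state $\theta$. The regret of action $a$ is $L(\theta)\cdot a$, where
$$L_j(\theta):=\max_iW(i,\theta)-W(j,\theta).$$
The data $Y$ have density $f(y\mid\mu)$, where $\mu=m(\theta)$ is the *reduced-form parameter*. All spaces are standard Borel. A *decision rule* $d$ is a measurable map from data to $\Delta$.

The set of priors $\Gamma$ combines a single prior $\pi$ on $\mu$ with every conditional prior on $\{\theta:m(\theta)=\mu\}$. Let $\mathcal L(\mu)$ be the convex hull of $\{L(\theta):m(\theta)=\mu\}$. We assume that it is nonempty, compact, and measurable in $\mu$. A prior in $\Gamma$ matters only through its conditional mean regret vector, so we identify $\Gamma$ with the measurable selections $\ell(\mu)\in\mathcal L(\mu)$. Define
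$$h_\mu(a):=\max_{\ell\in\mathcal L(\mu)}\ell\cdot a\quad(a\in\mathbb R^K_+),\qquad w_j(\mu):=h_\mu(e_j),$$
and assume that each $w_j$ is $\pi$-integrable.

A *problem* is a triple $(\pi,\mathcal L,f)$. It is *finite* if $\mu$ and $Y$ take finitely many values. We write $\mathbb E_\mu$ for expectation given $\mu$, and $\mathbb E$ for expectation under the joint law of $(\mu,Y)$. That law is the same for all priors in $\Gamma$.

### 2.2 Examples

**Example 1 (Two treatments).** Let $U(\theta)$ be the welfare gain from a new policy over the status quo, and let $\underline I(\mu)$ and $\overline I(\mu)$ be its sharp bounds. Put
$$A(\mu):=\max\{\overline I(\mu),0\},\qquad B(\mu):=\max\{-\underline I(\mu),0\}.$$
We identify an action with the probability $a\in[0,1]$ of adopting the policy, so that
$$h_\mu(a)=\max\{A(\mu)(1-a),\,B(\mu)a\}.$$
The *Gaussian class* of Yata (2021) and AMQST has $Y\sim N(m(\theta),\Sigma)$, a convex and centrosymmetric parameter space, and linear $m$ and $U$. Its simplest member is the model of Stoye (2012), where $Y\sim N(\mu,\sigma^2)$ and the bounds are $\mu\pm k$. ∎

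**Example 2 (Separate bounds for many treatments).** Given $\mu$, the welfare vector ranges over a product of intervals $\prod_j[\underline u_j(\mu),\overline u_j(\mu)]$. This happens when missing outcomes or extrapolation errors are bounded arm by arm. ∎

### 2.3 Approximate Robust Bayes Optimality

For an event $E$ in the sample space, let
$$r_E(d):=\sup_{\ell\in\Gamma}\mathbb E[\mathbf 1_E(Y)\,\ell(\mu)\cdot d(Y)]=\int h_\mu\big(\mathbb E_\mu[\mathbf 1_E(Y)d(Y)]\big)\,d\pi(\mu),\qquad V_E:=\inf_dr_E(d).\tag{2.1}$$
This is worst-case regret conditional on $E$, multiplied by $\Pr(E)$. The factor cancels from all ratios below. We drop the subscript when $E$ is the whole space.

A *$\Gamma$-MMR rule* attains $V$. One exists, because the set of rules is weak\* compact and $r$ is a supremum of weak\* continuous functions.

Worst-case posterior regret and its minimum are
$$R_y(a):=\mathbb E[h_\mu(a)\mid Y=y],\qquad v(y):=\min_{a\in\Delta}R_y(a).$$
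A *$\Gamma$-PER rule* $d_{\rm PER}$ attains $v(Y)$ almost surely (a.s.). We write $\bar w_j(y):=R_y(e_j)=\mathbb E[w_j(\mu)\mid Y=y]$.

**Definition 1.** A rule $d$ is *$(\alpha,\beta)$-optimal* if $r(d)\le\alpha V$ and $R_Y(d(Y))\le\beta v(Y)$ a.s.

**Definition 2.** A rule $d$ is *uniformly $\rho$-optimal* if $r_E(d)\le\rho V_E$ for every event $E$.

**Definition 3.** A *procedure* assigns a rule to each problem. It *obeys the likelihood principle* if, for fixed $(\pi,\mathcal L)$, it takes the same action at any two data realizations with proportional likelihood functions, whether or not they come from the same sampling model. It *guarantees* $\rho$ if its rule satisfies $r(d)\le\rho V$ in every problem.

Our first bound involves one feature of the identified sets. Let $\kappa\ge1$ be any number such that, for every $\mu$, some $\ell\in\mathcal L(\mu)$ satisfies $w(\mu)\le\kappa\ell$ coordinatewise. Then $w(\mu)\cdot a\le\kappa h_\mu(a)$ on $\mathbb R^K_+$, and so
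$$\mathbb E[\mathbf 1_E(Y)\,\bar w(Y)\cdot d(Y)]\le\kappa\,r_E(d)\quad\text{for all $d$ and $E$}.\tag{2.2}$$

Averaging the $K$ vectors that attain $w_1,\dots,w_K$ shows that $\kappa=K$ is always valid.

In Example 2, $\kappa=2$ is valid for every $K$. Label treatments so that $\overline u_1\ge\overline u_2\ge\cdots$. The state with treatment 1 at its upper bound and all others at their lower bounds attains $w_j$ for every $j\ne1$. The analogous state for treatment 2 attains $w_1$. Average these two regret vectors.

## 3 Main Results

### 3.1 Combining Ex-ante and Ex-post Optimality

Fix $\gamma\in(0,1]$ and set $\beta:=(1+\gamma)^2/(4\gamma)\ge1$. Define
$$p_j(y):=\begin{cases}1,&\bar w_j(y)\le\beta v(y),\\[2pt]\dfrac{(\beta-1)v(y)}{\bar w_j(y)-v(y)},&\text{otherwise.}\end{cases}$$
For any rule $d^*$, let
$$d_\gamma(y):=\sum_{j=1}^Kd^*_j(y)\big[p_j(y)e_j+(1-p_j(y))\,d_{\rm PER}(y)\big].\tag{3.1}$$
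The policy maker draws a treatment $j$ from the plan $d^*$. She follows the plan with probability $p_j$ and otherwise falls back on $\Gamma$-PER.

**Theorem 1 (Exact trade-off).** *Let $\gamma\in(0,1]$ and $\beta=(1+\gamma)^2/(4\gamma)$.*

*(i) In every problem and for every rule $d^*$,*
$$r(d_\gamma)\le[1+(\kappa-1)\gamma]\,r(d^*)\qquad\text{and}\qquad R_Y(d_\gamma(Y))\le\beta v(Y)\ \text{ a.s.}$$

*(ii) For every $K\ge2$ and $\alpha<1+(K-1)\gamma$, some finite problem with $K$ treatments has no $(\alpha,\beta)$-optimal rule.*

*(iii) For $K=2$ and $\alpha<1+\gamma$, some problem in the Gaussian class, with a finitely supported $\pi$, has no $(\alpha,\beta)$-optimal rule.*

Take $d^*$ to be a $\Gamma$-MMR rule and note that $\gamma=(\sqrt\beta-\sqrt{\beta-1})^2$. This gives the following characterization.

**Corollary 1.** *Let $\alpha,\beta\ge1$. Every problem with $K$ treatments has an $(\alpha,\beta)$-optimal rule if, and only if,*
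$$\alpha\ge1+(K-1)\big(\sqrt\beta-\sqrt{\beta-1}\big)^2.$$
*The smallest common value of $\alpha$ and $\beta$ is $1+\frac{K-1}{1+2\sqrt{K-1}}$. In Examples 1 and 2, the rule $d_{1/3}$ is $(4/3,4/3)$-optimal.*

The frontier is infinitely steep at $\beta=1$, so exact ex-post optimality is expensive. With two treatments, tolerating 5 percent more regret ex post improves the ex-ante guarantee from $2$ to about $1.64$. At the other end, $\alpha=1$ is compatible with no finite $\beta$.

Part (i) allows any $d^*$. The construction can therefore be applied to a numerical approximation of the $\Gamma$-MMR rule or to a rule fixed in a pre-analysis plan.

### 3.2 Rules That Use Only the Posterior

A $\Gamma$-MMR rule, and hence the compromise built from it, depends on the probabilities of data that were not observed. These may be unknown, for instance when the stopping rule was not recorded. We now ask what can be done without them.

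Consider Example 1 and let
$$\rho^*:=\frac54+\sqrt{\frac{79-17\sqrt{17}}{128}}=1.51379\ldots,\qquad c:=\rho^*-1,\qquad\bar s:=\frac{1-c}{2c}.$$
For $\tau\in[0,\infty]$, put $s(\tau):=0$ if $c\tau\ge1-c$. Otherwise, let $s(\tau)$ be the unique root in $[0,\bar s]$ of
$$c\tau(1-s^2)+2cs=1-c.\tag{3.2}$$
Given $A,B\ge0$, set $x:=c[1-s(A/B)^2]$ and $z:=c[1-s(B/A)^2]$, and define
$$\begin{aligned}F_0(a)&:=\max\{Ba-xA,\ \ A(1-a)-(\rho^*-z)A\},\\F_1(a)&:=\max\{Ba-(\rho^*-x)B,\ \ A(1-a)-zB\}.\end{aligned}$$
Both functions are zero if $A=B=0$. Evaluating them at $A(\mu)$ and $B(\mu)$, let
$$\mathcal A(y):=\big\{a\in[0,1]:\ \mathbb E[F_0(a)\mid Y=y]\le0\ \text{ and }\ \mathbb E[F_1(a)\mid Y=y]\le0\big\}.$$

**Theorem 2 (Two treatments).** *Let $K=2$.*

*(i) The set $\mathcal A(Y)$ is a.s. a nonempty closed interval. Every rule with $d(Y)\in\mathcal A(Y)$ a.s. is uniformly $\rho^*$-optimal and $(\rho^*,\rho^*)$-optimal. In particular, projecting the smallest $\Gamma$-PER action onto $\mathcal A(Y)$ obeys the likelihood principle and guarantees $\rho^*$.*

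*(ii) If $\rho<\rho^*$, then no procedure obeying the likelihood principle guarantees $\rho$, and some finite problem has no uniformly $\rho$-optimal rule.*

The interval is defined by two convex inequalities in a scalar. It is computed from posterior draws of $(\underline I,\overline I)$, the same input that $\Gamma$-PER requires.

For more treatments, write $H_K:=\sum_{i=1}^K1/i$.

**Theorem 3 (Many treatments).** *Let $K\ge2$.*

*(i) Some procedure obeying the likelihood principle is uniformly $(K+\frac52-H_{K+2})$-optimal in every problem.*

*(ii) If $\rho<K+1-H_K$, then no procedure obeying the likelihood principle guarantees $\rho$, and some finite problem has no uniformly $\rho$-optimal rule.*

Thus the factor of order $\sqrt K$ in Corollary 1 cannot be obtained without knowledge of the design.

### 3.3 Interpretation in the Game Against Nature

It remains to place the existing rules on this scale. The *non-randomized $\Gamma$-PER rule* chooses a treatment that minimizes $\bar w_j(y)$, as in Christensen, Moon, and Schorfheide (2022).

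**Corollary 2.** *Both the $\Gamma$-PER rule and its non-randomized version are uniformly $\kappa$-optimal. Neither guarantees a factor below $K$ over all problems. For $K=2$, the ratio $r(d_{\rm PER})/V$ approaches $2$ already in Stoye's model with a symmetric two-point prior.*

The table collects the guarantees for two treatments.

| Rule | Ex ante | Ex post | Needs the design |
|---|---|---|---|
| $\Gamma$-MMR | $1$ | unbounded | yes |
| $d_{1/3}$ | $4/3$ | $4/3$ | yes |
| Clipped $\Gamma$-PER | $\rho^*\approx1.514$ | at most $\rho^*$ | no |
| $\Gamma$-PER | $2$ | $1$ | no |

When Nature moves before the data, the policy maker can hedge *across* data realizations. Treating after one realization offsets not treating after another. When Nature moves last, the policy maker must hedge *within* each realization, and this is wasteful if it means mistreating in states where the best treatment is known. A posterior does not reveal whether an ambiguous state is already hedged at other realizations. The lower bounds in Theorems 2 and 3 exploit this.

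The guarantees rely on the structure of $\Gamma$. For general sets of priors there are none. Suppose that under one prior $U=1$ and $Y=y$. Under another, $U=-M$ and $Y=y$ with probability $M^{-2}$, and otherwise $U=0$ and $Y=y'$. Always treating has ex-ante regret $1/M$. After $y$, worst-case posterior regret is $\max\{1-a,Ma\}$. An ex-post factor $\beta$ therefore forces $a\le\beta/M$, and ex-ante regret is then at least $1-\beta/M$.

On the other hand, the proofs of Theorems 1(i) and 3(i) allow $\mathcal L(\mu)$ to be any compact convex subset of $\mathbb R^K_+$. They cover restrictions imposed separately on each conditional prior, as in the class studied by Lim (2026).

## 4 Conclusion

Ex-ante and ex-post robust Bayes criteria disagree, but their disagreement is bounded. We found the exact set of guarantees that one rule can offer under both. With two treatments, we also found the exact cost of obeying the likelihood principle, together with a modification of the conditional $\Gamma$-minimax rule that attains it.

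These are worst-case constants, and losses in a given model can be much smaller. The lower bounds in Theorems 2 and 3 use finite experiments, and we do not claim that they persist in the Gaussian class. The bounds on uniform optimality also use overlapping events. The best factor along a single filtration with many stages remains open.

## References

Aradillas Fernández, A., J. L. Montiel Olea, C. Qiu, J. Stoye, and S. Tinda (2025): "Robust Bayes Treatment Choice with Partial Identification," arXiv:2408.11621.

Bertsimas, D., V. Goyal, and X. A. Sun (2011): "A Geometric Characterization of the Power of Finite Adaptability in Multistage Stochastic and Adaptive Optimization," *Mathematics of Operations Research*, 36.

Burnashev, M. V., and I. A. Begmatov (1990): "On a Problem of Signal Detection Leading to Stable Distributions," *Theory of Probability and Its Applications*, 35.

Chassein, A., and M. Goerigk (2016): "On Scenario Aggregation to Approximate Robust Optimization Problems," arXiv:1611.09754.

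Christensen, T., H. R. Moon, and F. Schorfheide (2022): "Optimal Decision Rules when Payoffs are Partially Identified," arXiv:2204.11748.

Epstein, L. G., and M. Schneider (2003): "Recursive Multiple-Priors," *Journal of Economic Theory*, 113.

Giacomini, R., and T. Kitagawa (2021): "Robust Bayesian Inference for Set-Identified Models," *Econometrica*, 89.

Giacomini, R., T. Kitagawa, and M. Read (2021): "Robust Bayesian Analysis for Econometrics," working paper.

Grünwald, P. D., and J. Y. Halpern (2011): "Making Decisions Using Sets of Probabilities: Updating, Time Consistency, and Calibration," *Journal of Artificial Intelligence Research*, 42.

Hanany, E., and P. Klibanoff (2007): "Updating Preferences with Multiple Priors," *Theoretical Economics*, 2.

Hodges, J. L., and E. L. Lehmann (1952): "The Use of Previous Experience in Reaching Statistical Decisions," *Annals of Mathematical Statistics*, 23.

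Iancu, D. A., M. Petrik, and D. Subramanian (2015): "Tight Approximations of Dynamic Risk Measures," *Mathematics of Operations Research*, 40.

Kasperski, A., and P. Zieliński (2006): "An Approximation Algorithm for Interval Data Minmax Regret Combinatorial Optimization Problems," *Information Processing Letters*, 97.

Kitagawa, T., and S. Martinalli (2026): "Evidence-Based Policy Choice in Macroeconomics," arXiv:2610.27405.

Lim, C. (2026): "Partially Identified Ambiguity," arXiv:2602.07634.

Lim, C., and Y. Park (2026): "Dynamically Consistent Statistical Decisions," arXiv:2607.10519.

Roughgarden, T. (2015): "Intrinsic Robustness of the Price of Anarchy," *Journal of the ACM*, 62.

Stoye, J. (2012): "Minimax Regret Treatment Choice with Covariates or with Limited Validity of Experiments," *Journal of Econometrics*, 166.

Vilfort, V. (2026): "Headline Estimation with Multiple Research Designs," arXiv:2609.01943.

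Yata, K. (2021): "Optimal Decision Rules Under Partial Identification," working paper.

## Appendix A. Proofs of Main Results

We describe a finite problem by unnormalized joint masses $q(\mu,y)$. We call values of $\mu$ *states* and values of $Y$ *signals*. Up to a common constant,
$$r_E(d)=\sum_\mu h_\mu\Big(\sum_{y\in E}q(\mu,y)d(y)\Big),$$
and we refer to each summand as that state's *contribution*.

We use the minimax theorem in this form: a continuous convex-concave function on a product of compact convex Euclidean sets has a saddle point.

### A.1 Proof of Theorem 1

For $\varepsilon\in[0,1)$, the definition of $\beta$ gives
$$\gamma-\frac{\varepsilon(1-\beta\varepsilon)}{1-\varepsilon}=\frac{[(1+\gamma)\varepsilon-2\gamma]^2}{4\gamma(1-\varepsilon)}\ge0.\tag{A.1}$$
The right-hand side tends to zero as $\varepsilon\uparrow2\gamma/(1+\gamma)$, including when $\gamma=1$.

#### Statement (i)

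Fix $y$ and let $b_j:=p_je_j+(1-p_j)d_{\rm PER}(y)$. By convexity,
$$R_y(b_j)\le p_j\bar w_j+(1-p_j)v\le\beta v.$$
The ex-post bound follows because $d_\gamma(y)$ is a mixture of the $b_j$.

Now fix $\ell\in\Gamma$ and let $\bar\ell:=\mathbb E[\ell(\mu)\mid Y=y]$. Then $0\le\bar\ell_j\le\bar w_j$ and $\bar\ell\cdot d_{\rm PER}(y)\le v$. We claim that
$$\bar\ell\cdot b_j\le(1-\gamma)\bar\ell_j+\gamma\bar w_j.\tag{A.2}$$
This is clear if $p_j=1$. Otherwise $\varepsilon:=v/\bar w_j<1/\beta$ and $1-p_j=(1-\beta\varepsilon)/(1-\varepsilon)$. Since $v-\bar\ell_j\le\varepsilon(\bar w_j-\bar\ell_j)$,
$$\bar\ell\cdot b_j\le\bar\ell_j+(1-p_j)(v-\bar\ell_j)\le\bar\ell_j+\frac{\varepsilon(1-\beta\varepsilon)}{1-\varepsilon}(\bar w_j-\bar\ell_j),$$
and (A.1) gives (A.2).

Multiply (A.2) by $d_j^*(y)$, sum over $j$, and integrate. By (2.2),
$$\mathbb E[\ell(\mu)\cdot d_\gamma(Y)]\le(1-\gamma)r(d^*)+\gamma\kappa\,r(d^*).$$
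Taking the supremum over $\ell$ completes the proof.

#### Statement (ii)

Fix $t,\varepsilon\in(0,1)$. State $\mu_1$ has $\mathcal L=\operatorname{conv}\{te_1,e_2,\dots,e_K\}$. For $j\ge2$, state $\mu_j$ has the single regret vector $\mathbf 1-e_j$. The signals are $y_1,\dots,y_K$, and the nonzero masses are
$$q(\mu_1,y_1)=1,\qquad q(\mu_1,y_j)=t,\qquad q(\mu_j,y_j)=\varepsilon t\qquad(j\ge2).$$

For $a\in\mathbb R_+^K$ we have $\sum_ia_i\le(1/t+K-1)h_{\mu_1}(a)$. State $\mu_1$ has total mass $1+(K-1)t$, so it contributes at least $t$ under any rule. The rule $d(y_j)=e_j$ has regret $t$. Hence $V=t$.

Let $d$ meet the ex-post bound. At $y_j$ with $j\ge2$, comparison with the action $e_1$ gives
$$d_j(y_j)+\varepsilon\big(1-d_j(y_j)\big)\le\beta(t+\varepsilon),\quad\text{so that}\quad1-d_j(y_j)\ge\frac{1-\beta(t+\varepsilon)}{1-\varepsilon}.$$
State $\mu_j$ contributes $\varepsilon t(1-d_j(y_j))$. Therefore
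$$\frac{r(d)}V\ge1+(K-1)\frac{\varepsilon[1-\beta(t+\varepsilon)]}{1-\varepsilon}.$$
Let $t\downarrow0$ and then $\varepsilon\uparrow2\gamma/(1+\gamma)$. By (A.1), the bound tends to $1+(K-1)\gamma$.

#### Statement (iii)

**Step 1: The problem.** Fix $t,\varepsilon\in(0,1)$ and let $\zeta:=\Phi^{-1}(t)$, where $\Phi$ is the standard normal distribution function. For large $b$, put $N:=\lceil\exp(b^2/2+b\zeta)\rceil$.

Let $Y=(Y_0,\dots,Y_N)$ be normal with mean $\mu$ and identity covariance. In $\mathbb R^{N+1}$, define $\mu^0:=e_0$ and $\mu^i:=e_0+be_i$ for $1\le i\le N$. Write $\theta=(\mu,u)$, with $m(\theta)=\mu$ and $U(\theta)=u$, and let
$$\Theta:=\operatorname{conv}\{\pm(\mu^0,1),\ \pm(\mu^i,-1),\ \pm(\mu^i,t):1\le i\le N\}.$$
This set is convex and centrosymmetric. It contains a neighborhood of the origin, so the sign of $U$ is unidentified on an open set of $\mu$.

The $\mu^i$ are linearly independent, so each is a vertex of $m(\Theta)$. The identified set for $U$ is therefore $\{1\}$ at $\mu^0$ and $[-1,t]$ at every other $\mu^i$. Give prior mass $\varepsilon t$ to $\mu^0$ and $1/N$ to every other $\mu^i$.

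**Step 2: Two limits.** Let $b\to\infty$. The bound $\Phi(-u)\le e^{-u^2/2}/u$ for $u>0$ gives
$$N\Phi(-b-\zeta)\to0,\qquad N^{-1}e^{b^2}\Phi(\zeta-b)\to0.$$
By the first limit, the event $\Omega:=\{\max_{i\ge1}Y_i\le b+\zeta\}$ has probability tending to $1$ under $\mu^0$ and to $t$ under every other $\mu^i$. The rule $\mathbf 1_\Omega$ then has regret tending to $\max\{t(1-t),t\}=t$. Thus $\limsup V\le t$.

Let $\Lambda:=N^{-1}\sum_{i\ge1}\exp(bY_i-b^2/2)$. Under $\mu^0$, the truncated terms $\exp(bY_i-b^2/2)\mathbf 1\{Y_i\le b+\zeta\}$ are independent, with mean $t$ and second moment $e^{b^2}\Phi(\zeta-b)$. They equal the untruncated terms on $\Omega$. By Chebyshev's inequality, $\Lambda\to t$ in probability under $\mu^0$.

**Step 3: The bound.** Posterior regret is proportional to $\Lambda\max\{t(1-a),a\}+\varepsilon t(1-a)$. If $d$ meets the ex-post bound, comparison with $a=0$ shows that, a.s. on $\{\Lambda>\varepsilon t\}$,
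$$1-d(Y)\ge\frac{\Lambda-\beta t(\Lambda+\varepsilon)}{\Lambda-\varepsilon t}.$$
The states $\mu^1,\dots,\mu^N$ together contribute at least $\min_a\max\{t(1-a),a\}=t/(1+t)$. State $\mu^0$ contributes $\varepsilon t\,\mathbb E_{\mu^0}[1-d(Y)]$. Hence, with the infimum taken over rules meeting the ex-post bound,
$$\liminf_{b\to\infty}\ \inf_d\frac{r(d)}V\ge\frac1{1+t}+\frac{\varepsilon[1-\beta(t+\varepsilon)]}{1-\varepsilon}.$$
Conclude as in statement (ii). ∎

### A.2 Proof of Theorem 2

#### Statement (i)

Write $\bar F_i(a,y):=\mathbb E[F_i(a)\mid Y=y]$. For almost every $y$, these functions are finite, continuous, and convex in $a$. Lemma B.1 provides, for each $\lambda$, an action $D(\lambda)$ that does not depend on $(A,B)$ and makes $(1-\lambda)F_0+\lambda F_1$ nonpositive. By the minimax theorem,
$$\min_a\max\{\bar F_0,\bar F_1\}=\max_{\lambda\in[0,1]}\min_a\big[(1-\lambda)\bar F_0+\lambda\bar F_1\big]\le0.$$
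So $\mathcal A(y)$ is a nonempty closed interval.

Let $d(Y)\in\mathcal A(Y)$ a.s., and fix an event $E$ and a rule $d^*$. For given $\mu$, put
$$P_0:=\mathbb E_\mu[\mathbf 1_E(1-d^*)],\qquad P_1:=\mathbb E_\mu[\mathbf 1_Ed^*],\qquad h^*:=\max\{AP_0,BP_1\},$$
$$X(\mu):=\mathbb E_\mu\big[\mathbf 1_E\{(1-d^*)F_0(d)+d^*F_1(d)\}\big].$$
Recall that $x,z\in[0,\rho^*]$. Taking the first branch of both $F_0$ and $F_1$, and then the second branch of both, gives
$$\begin{aligned}X(\mu)&\ge B\,\mathbb E_\mu[\mathbf 1_Ed]-xAP_0-(\rho^*-x)BP_1\ge B\,\mathbb E_\mu[\mathbf 1_Ed]-\rho^*h^*,\\X(\mu)&\ge A\,\mathbb E_\mu[\mathbf 1_E(1-d)]-(\rho^*-z)AP_0-zBP_1\ge A\,\mathbb E_\mu[\mathbf 1_E(1-d)]-\rho^*h^*.\end{aligned}$$
Take the larger of the two bounds and integrate over $\mu$. Conditioning on $Y$,
$$r_E(d)-\rho^*r_E(d^*)\le\int X\,d\pi=\mathbb E\big[\mathbf 1_E\{(1-d^*)\bar F_0(d(Y),Y)+d^*\bar F_1(d(Y),Y)\}\big]\le0.$$
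This proves uniform optimality. For the ex-post bound at $y$, apply this result to the problem with no data whose prior is the posterior given $y$.

#### Statement (ii)

**Step 1: The problem.** Fix rational $\tau,s,\delta\in(0,1)$ and write $s=n_0/n_1$ with positive integers $n_0,n_1$. Put
$$N:=n_0+n_1,\qquad b:=\frac{\tau}{1-\tau s},\qquad\omega:=\frac{(1+s)b}{n_1}.$$
The states, with their values of $(A,B)$, are
$$S:(\tau,1),\qquad S':(1,\tau),\qquad T:(1,0),\qquad Z_i:(1,\delta)\quad(1\le i\le N).$$
The signals and their nonzero masses are:

| Signal | Masses |
|---|---|
| $y_0$ | $1$ on $S$ and $1$ on $S'$ |
| $y_i$, $1\le i\le N$ | $b/n_1$ on $S$ and $\omega$ on $Z_i$ |
| $\tilde y_0$ | $1/\tau$ on $S'$ and $1/\tau$ on $T$ |
| $\tilde y_i$, $1\le i\le N$ | $\omega/\delta$ on $Z_i$ and $\omega/\delta$ on $T$ |

For each $J\subset\{1,\dots,N\}$ with $|J|=n_0$, let
$$E_J:=\{y_0,\tilde y_0,y_1,\dots,y_N\}\cup\{\tilde y_i:i\in J\}.$$
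Finally, add the mirror image obtained by exchanging $A$ and $B$. Mirroring swaps $S$ and $S'$, fixes $y_0$, and creates new copies of all other states and signals. Let $\mathcal E$ consist of the events $E_J$ and their mirror images.

**Step 2: A benchmark.** On $E_J$, withhold treatment at $y_0$ and at $y_i$ for $i\in J$, and treat elsewhere. Then $S$ contributes $\max\{\tau(1+sb),b\}=b$, $S'$ contributes $1$, and $T$ contributes $0$. State $Z_i$ contributes $\omega$ if $i\in J$ and $\delta\omega$ otherwise. By symmetry, every $E\in\mathcal E$ has
$$V_E\le1+(1+s+s^2)b+\delta(1+s)b.$$

**Step 3: An arbitrary rule.** The contribution of $T$ is additive over signals. For any rule $d$, the following bounds hold on $E_J$:

- $S$ contributes at least $d(y_0)+(b/n_1)\sum_{i\ge1}d(y_i)$.
- $S'$, together with the term of $T$ at $\tilde y_0$, contributes at least $\tau d(y_0)+1$.
- For $i\in J$, state $Z_i$, together with the term of $T$ at $\tilde y_i$, contributes at least $\omega$.
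- For $i\notin J$, state $Z_i$ contributes at least $\omega(1-d(y_i))$.

Each $i$ lies outside a fraction $1/(1+s)$ of the sets $J$. On averaging over $J$, the terms in $d(y_i)$ with $i\ge1$ therefore cancel, leaving
$$1+(1+\tau)d(y_0)+(1+s)^2b.$$
The mirror events give the same bound with $1-d(y_0)$ in place of $d(y_0)$. Thus the average of $r_E(d)$ over $\mathcal E$ is at least $(3+\tau)/2+(1+s)^2b$.

**Step 4: The ratio.** As $\delta\downarrow0$, the ratio of this bound to the one in Step 2 tends to
$$1+\frac{1+\tau+\tau(1-\tau)s}{2(1+\tau+\tau s^2)}.$$
At $s=(1-\tau)/(4c)$, this equals $1+c$ exactly when $(c-\frac12)(1+\tau)=\tau(1-\tau)^2/(16c)$. By (B.1), that equality holds at $\tau=\tau^*$. Choose rational parameters close to these values and apply Lemma B.3. ∎

### A.3 Proof of Theorem 3

#### Statement (i)

Let $a^{-j}$ denote $a$ with its $j$th coordinate set to zero. Let $C$ and $\ell^\dagger(\mu)\in\mathcal L(\mu)$ be as in Lemma B.2. The vectors satisfying that lemma form a nonempty closed set that is measurable in $\mu$, so $\ell^\dagger$ can be selected measurably. The selection does not involve $f$.

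Define the convex functions
$$\bar F_j(a,y):=\mathbb E[h_\mu(a^{-j})-C\ell_j^\dagger(\mu)\mid Y=y].$$
By Lemma B.2, $\min_a\sum_j\lambda_j\bar F_j(a,y)\le0$ for every $\lambda\in\Delta$. By the minimax theorem, some action makes all the $\bar F_j$ nonpositive. Let $d(y)$ be the one of smallest Euclidean norm. It depends on the data only through the posterior.

For any $\ell\in\Gamma$ and any $j$, we have $\ell\cdot d\le\ell_j+h_\mu(d^{-j})$. Hence
$$\mathbb E[\ell(\mu)\cdot d(Y)\mid Y]\le\mathbb E[\ell_j(\mu)+C\ell_j^\dagger(\mu)\mid Y].$$
For any event $E$ and rule $d^*$, multiply by $\mathbf 1_E(Y)d_j^*(Y)$, sum over $j$, and integrate. Both $\ell$ and $\ell^\dagger$ belong to $\Gamma$, so $r_E(d)\le(1+C)r_E(d^*)$. Finally, $1+C=K+\frac52-H_{K+2}$.

#### Statement (ii)

**Step 1: The problem.** Fix a rational $\delta\in(0,1)$. For each ordering $\sigma=(\sigma_1,\dots,\sigma_K)$ of the treatments, introduce a state with
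$$\mathcal L(\sigma)=\operatorname{conv}\{\delta^{-i}e_{\sigma_i}:1\le i\le K\}.$$
Let $y(i,\sigma)$ be the set of the $i$ orderings obtained by cyclically rotating the first $i$ entries of $\sigma$. These sets are the signals.

Signal $y(i,\sigma)$ has mass $\delta^i$ on each of its members. It also has mass $1$ on a state of its own, whose single regret vector is $0$ on $\{\sigma_1,\dots,\sigma_i\}$ and $1$ elsewhere.

Let $E_\sigma:=\{y(i,\sigma):1\le i\le K\}$. An ordering $\sigma'\ne\sigma$ in $y(i,\sigma)$ belongs to no other signal of $E_\sigma$, because $i$ is the last position at which it differs from $\sigma$.

**Step 2: A benchmark.** On $E_\sigma$, choose treatment $\sigma_i$ at $y(i,\sigma)$. State $\sigma$ contributes $1$. Any other $\sigma'\in y(i,\sigma)$ places $\sigma_i$ before position $i$, and so contributes at most $\delta$. The remaining states contribute $0$. Thus $V_{E_\sigma}\le1+K^2\delta$.

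**Step 3: An arbitrary rule.** Write $d^i:=d(y(i,\sigma))$. Each $\sigma'\ne\sigma$ in $y(i,\sigma)$ contributes at least $d^i_{\sigma'_i}$, and $\sigma'_i$ ranges over $\sigma_1,\dots,\sigma_{i-1}$. Together with the signal's own state, they contribute at least $1-d^i_{\sigma_i}$. State $\sigma$ contributes at least $d^1_{\sigma_1}$. Hence
$$r_{E_\sigma}(d)\ge K-\sum_{i=2}^Kd^i_{\sigma_i}.$$
If $\sigma$ is uniform, then given $y(i,\sigma)$ the entry $\sigma_i$ is uniform over $i$ treatments. The average of $r_{E_\sigma}(d)$ is therefore at least $K+1-H_K$. Take $\delta$ small and apply Lemma B.3. ∎

### A.4 Proof of Corollary 2

Both rules satisfy $R_y(d(y))\le\min_j\bar w_j(y)$. For any $d^*$, (2.2) gives
$$r_E(d)\le\mathbb E[\mathbf 1_ER_Y(d(Y))]\le\mathbb E[\mathbf 1_E\,\bar w\cdot d^*]\le\kappa\,r_E(d^*).$$
Sharpness for $\Gamma$-PER is Theorem 1(ii) with $\gamma=1$. For the non-randomized rule, take a single state with $\mathcal L=\Delta$ and no data.

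In Stoye's model, let $k=1$ and let $\pi$ be uniform on $\{-\bar\mu,\bar\mu\}$ with $0<\bar\mu<1$. Choose $\sigma$ so that $\Phi(\bar\mu/\sigma)=(1+\bar\mu)/2$. The rule $\mathbf 1\{Y\ge0\}$ has regret $(1-\bar\mu^2)/2$.

By Corollary 2 of AMQST, $d_{\rm PER}(Y)=(1+\bar\mu\operatorname{sign}Y)/2$ a.s. Its mean under $\bar\mu$ is $(1+\bar\mu^2)/2$, so its regret is $(1+\bar\mu)(1-\bar\mu^2)/2$. The ratio $1+\bar\mu$ tends to $2$ as $\bar\mu\uparrow1$. ∎

## Appendix B. Technical Lemmas Supporting Theorems 2 and 3

Let $\tau^*:=(\sqrt{17}-3)/4$, the positive root of $2\tau^2+3\tau=1$. The definition of $c$ gives
$$16c(c-\tfrac12)=\frac{71-17\sqrt{17}}8=2(\tau^*)^2(1-\tau^*).$$
Comparing coefficients then yields the polynomial identity
$$16c(c-\tfrac12)(1+\tau)-\tau(1-\tau)^2=(\tau-\tau^*)^2(2-2\tau^*-\tau).\tag{B.1}$$

**Lemma B.1.** *For each $\lambda\in[0,1]$ there is $D(\lambda)\in[0,1]$ such that*
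$$(1-\lambda)F_0(D(\lambda))+\lambda F_1(D(\lambda))\le0\quad\text{for all }A,B\ge0.$$

*Proof.* Put $e:=c\bar s^2$ and $k:=1+(2c-1)/(1-\tau^*)$. To five decimals,
$$c=0.51379,\quad\tau^*=0.28078,\quad\bar s=0.47315,\quad e=0.11502,\quad k=1.03836.$$

**Step 1: Definition of $D$.** Let
$$G(\lambda):=\max_{0\le u\le\bar s}c\,[\lambda(1+2u)-(1-\lambda)u^2].$$
Since $c(1+2\bar s)=1$, we have $c\lambda\le G(\lambda)\le\lambda$. For $\lambda<1$ and $o:=\lambda/(1-\lambda)$, completing the square gives
$$G(\lambda)=co-c(1-\lambda)\max\{o-\bar s,0\}^2.\tag{B.2}$$
Let $D_0:=\frac12+k(2\lambda-1)$. Define $D=D(\lambda)$ as the projection of $D_0$ onto $[G(\lambda),\,1-G(1-\lambda)]$. This is a subinterval of $[0,1]$ that contains $\lambda$.

We have $D(1-\lambda)=1-D(\lambda)$. Exchanging $A$ with $B$ and $a$ with $1-a$ exchanges $F_0$ with $F_1$. By this symmetry and homogeneity, we may assume $B=1$ and $A=\tau\in[0,1]$. Then $z=c$, and
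$$F_0(D)=\max\{D-x\tau,\,-\tau D\},\qquad F_1(D)=\max\{D-1-(c-x),\ \tau(1-D)-c\}.$$
Of the four combinations of branches, one pairs two nonpositive terms. The other three require
$$D\le\lambda(1+c-x)+(1-\lambda)x\tau,\tag{B.3}$$
$$\tau(\lambda-D)\le c\lambda,\tag{B.4}$$
$$\Psi(D):=(1-\lambda)(D-x\tau)+\lambda[\tau(1-D)-c]\le0.\tag{B.5}$$

**Step 2: Inequalities (B.3) and (B.4).** Write $s=s(\tau)$. By definition, $c-x=cs^2$ and $1-x\tau\le c(1+2s)$. One minus the right-hand side of (B.3) is
$$(1-\lambda)(1-x\tau)-\lambda(c-x)\le c[(1-\lambda)(1+2s)-\lambda s^2]\le G(1-\lambda)\le1-D.$$
This proves (B.3). Since $D\ge c\lambda$ and $c>1/2$, we also have $\tau(\lambda-D)\le(1-c)\lambda\le c\lambda$, which is (B.4).

**Step 3: Two auxiliary bounds.** Let $g:=x\tau+c-(1+\tau)/2$. We show that
$$g\ge\frac{(\tau-\tau^*)^2}{20},\qquad s\le s_0:=\frac{1-\tau}{4c}.\tag{B.6}$$
The function $\varphi(u):=c\tau(1-u^2)+2cu-(1-c)$ has $0<\varphi'\le2c$ on $[0,\frac12]$, an interval containing $s$ and $s_0$. By (B.1),
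$$\varphi(s_0)=(c-\tfrac12)(1+\tau)-\frac{\tau(1-\tau)^2}{16c}\ge\frac{1-2\tau^*}{16c}(\tau-\tau^*)^2\ge\frac{(\tau-\tau^*)^2}{20}.$$
If $c\tau\ge1-c$, then $s=0$ and $g=(c-\frac12)(1+\tau)\ge\varphi(s_0)$. Otherwise $\varphi(s)=0$, so $s\le s_0$ and $g=2c(s_0-s)\ge\varphi(s_0)$. This proves (B.6).

**Step 4: Inequality (B.5) at $D_0$.** With $\eta:=2\lambda-1$, substitution gives
$$-2\Psi(D_0)=k(1+\tau)\eta^2+(k-1)(\tau-\tau^*)\eta+(1-\eta)g.$$
Note that $0<k-1<0.04$. If $\eta\ge\frac12$, the right-hand side is at least $\eta^2-0.04\eta>0$. If $\eta<\frac12$, then (B.6) bounds it below by
$$\eta^2-0.04\,|\tau-\tau^*|\,|\eta|+\frac{(\tau-\tau^*)^2}{40}\ge0.$$
So $\Psi(D_0)\le0$. It remains to treat the two cases in which $D\ne D_0$.

**Step 5: The case $D=1-G(1-\lambda)<D_0$.** The function $\Psi$ is affine with slope $1-\lambda-\lambda\tau$. If the slope is nonnegative, then $\Psi(D)\le\Psi(D_0)\le0$.

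Otherwise $o':=(1-\lambda)/\lambda<\tau\le1$. By (B.2), $D\ge1-co'$, and hence
$$\Psi(D)\le\Psi(1-co')=\lambda\big[o'+cs^2\tau o'-c(1+o'^2)\big].$$
By (B.6), $cs^2\tau o'\le(1-\tau)^2/(16c)\le(1-o')^2/2$. Since $c>\frac12$, we also have $c(1+o'^2)\ge o'+(1-o')^2/2$. Thus $\Psi(D)\le0$.

**Step 6: The case $D=G(\lambda)>D_0$.** Here $D_0<\lambda$, so $\lambda<\frac12$. Put $u:=o(1-G(\lambda))$. By (B.2),
$$\frac{\Psi(D)}{1-\lambda}=\tau(u-x)-c(1-\lambda)\max\{o-\bar s,0\}^2.\tag{B.7}$$
We may assume $u>x$. Then $u>0.398$, because $x\ge c-e>0.398$. This rules out $o\le\bar s$, which would give $u=o(1-co)\le\bar s(1-c\bar s)<0.359$.

So $o>\bar s$, that is, $\lambda>\bar\lambda:=\bar s/(1+\bar s)$. Then $G(\lambda)=\lambda-(1-\lambda)e$ and $u=(1+e)\lambda$. The condition $G(\lambda)>D_0$ becomes
$$\lambda<\frac{k-\frac12-e}{2k-1-e}<0.441,$$
which implies $u<\frac12$.

The inequality $g\ge0$ says that $\tau(\frac12-x)\le c-\frac12<0.014$. The ratio $(u-x)/(\frac12-x)$ decreases in $x$. Therefore
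$$\tau(u-x)\le0.014\,\frac{u-0.398}{0.102}\le0.14\,(u-0.398).$$

For the other term in (B.7), use $c(1+\bar s)^3>1.6>(1+e)^2$ and $(1+e)\bar\lambda<0.359$:
$$c(1-\lambda)(o-\bar s)^2=\frac{c(\lambda-\bar\lambda)^2}{(1-\lambda)(1-\bar\lambda)^2}\ge c(1+\bar s)^3(\lambda-\bar\lambda)^2\ge(u-0.359)^2.$$
Finally, $(u-0.359)^2\ge4(0.039)(u-0.398)=0.156\,(u-0.398)$. So (B.7) is nonpositive. ∎

The next lemma selects a regret vector by maximizing a weighted Nash product. For $\lambda\in\Delta$, define $D(\lambda):=\lambda$ if $\lambda$ is a vertex. Otherwise, let
$$D_i(\lambda):=\frac{\lambda_i}{(1-\lambda_i)Z},\qquad Z:=\sum_j\frac{\lambda_j}{1-\lambda_j}.$$

**Lemma B.2.** *Let $c_i:=1-1/(i+2)$ and $C:=\sum_{i=1}^Kc_i$. Let $\mathcal L\subset\mathbb R_+^K$ be nonempty, compact, and convex, with support function $h$. There is $\ell^\dagger\in\mathcal L$ such that*
$$\sum_j\lambda_j\,h\big(D(\lambda)^{-j}\big)\le C\,\lambda\cdot\ell^\dagger\quad\text{for all }\lambda\in\Delta.$$

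*Proof.* We may assume that $\mathcal L$ lies in the open positive orthant. The general case follows by applying the result to $\mathcal L+\delta\mathbf 1$ and taking a limit point as $\delta\downarrow0$. The left-hand side vanishes at vertices, so let $\lambda$ be any other point.

**Step 1: Reduction to ordered weights.** Let $\mathcal P$ be the convex hull of all permutations of $(c_1,\dots,c_K)$. Choose $(\chi,\ell^\dagger)\in\mathcal P\times\mathcal L$ to maximize $\sum_j\chi_j\log(\ell_j^\dagger/\chi_j)$, and put $\omega_j:=C\ell_j^\dagger/\chi_j$.

The first-order condition in $\ell^\dagger$ gives $\sum_j\ell_j/\omega_j\le1$ for all $\ell\in\mathcal L$. Hence $h(a)\le\max_i\omega_ia_i$ on $\mathbb R_+^K$. It therefore suffices to prove
$$\sum_j\lambda_j\max_{i\ne j}\omega_iD_i\le\sum_j\lambda_j\chi_j\omega_j.\tag{B.8}$$

The first-order condition in $\chi$ says that $\chi$ maximizes $\chi'\mapsto\sum_j\chi'_j\log\omega_j$ on $\mathcal P$. By the rearrangement inequality, $\chi$ is a convex combination of permutations of $(c_i)$ that are ordered like $\omega$. For fixed $\omega$, (B.8) is linear in $\chi$. After relabeling, we may thus assume $\omega_1\le\dots\le\omega_K$ and $\chi_j=c_j$.

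**Step 2: Proof of (B.8).** Let $p$ and $q$ index the largest and second-largest values of $\omega_iD_i$. Since $\lambda_p\le1-\lambda_q$, the left-hand side of (B.8) is
$$(1-\lambda_p)\omega_pD_p+\lambda_p\omega_qD_q\le\frac{\lambda_p\omega_p+\lambda_q\omega_q}Z.$$
By Cauchy–Schwarz, $1/Z\le1-\sum_j\lambda_j^2$.

For $i\in\{p,q\}$, let $\eta_i$ be the sum of $\lambda_j$ over $j>i$ with $j\notin\{p,q\}$. The remaining mass $1-\eta_i$ lies on at most $i+1$ indices, so
$$\sum_j\lambda_j^2\ge\frac{(1-\eta_i)^2}{i+2}\ge\frac{1-2\eta_i}{i+2}.$$
Thus $1/Z\le c_i+\frac23\eta_i$. Also $\omega_i\eta_i\le\sum_{j\ne p,q}\lambda_j\omega_j$, because $\omega$ is nondecreasing. The left-hand side of (B.8) is therefore at most
$$\lambda_pc_p\omega_p+\lambda_qc_q\omega_q+\tfrac23(\lambda_p+\lambda_q)\sum_{j\ne p,q}\lambda_j\omega_j.$$
Every $c_j$ is at least $\frac23$, which gives (B.8). ∎

**Lemma B.3.** *Suppose that a finite problem with rational masses has a family $\mathcal E$ of events such that*
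$$\sum_{E\in\mathcal E}r_E(d)>\rho\sum_{E\in\mathcal E}V_E\quad\text{for every rule }d,$$
*where $\rho>0$. Then this problem has no uniformly $\rho$-optimal rule, and no procedure obeying the likelihood principle guarantees $\rho$.*

*Proof.* The first claim is immediate. For the second, we construct several sampling models that share one prior and one collection of identified sets.

**Step 1: The sampling models.** Scale the masses to be even integers, and put $q(\mu,E):=\sum_{y\in E}q(\mu,y)$. Replace each state $\mu$ by a set $\mathcal C_\mu$ of $\sum_Eq(\mu,E)$ copies, each with the set $\mathcal L(\mu)$ and prior mass one.

An *allocation* partitions each $\mathcal C_\mu$ into cells $\mathcal C_{\mu,E}$ of size $q(\mu,E)$. Given an allocation, for $E\in\mathcal E$ and $y\in E$, let
$$\Omega_{E,y}:=\prod_{\mu:\,q(\mu,y)>0}\mathcal C_{\mu,E}.$$
For each $\omega\in\Omega_{E,y}$, create a signal $(y,\omega)$ with mass $q(\mu,y)/|\Omega_{E,y}|$ on each copy $\omega_\mu$.

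A copy in $\mathcal C_{\mu,E}$ receives total mass $\sum_{y\in E}q(\mu,y)/q(\mu,E)=1$, as required. Distinct copies have distinct sampling distributions, because nonempty cells have at least two elements.

**Step 2: The procedure's regret.** The likelihood function at $(y,\omega)$ is proportional to $q(\mu,y)$ at $\omega_\mu$ and is zero at all other copies. Up to scale, it does not depend on the allocation. The procedure therefore takes an action $a(y,\omega)$ that does not depend on the allocation either.

Let $d_E(y)$ be the average of $a(y,\omega)$ over $\Omega_{E,y}$. By subadditivity of $h_\mu$, the procedure's regret is at least $\sum_Er_E(d_E)$.

Draw the allocation uniformly, independently across $\mu$. The mean of $d_E(y)$ is then the average of $a(y,\omega)$ over $\prod_{\mu:\,q(\mu,y)>0}\mathcal C_\mu$. This average does not depend on $E$; call it $d(y)$. By Jensen's inequality, some allocation gives regret at least $\sum_Er_E(d)>\rho\sum_EV_E$.

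**Step 3: The benchmark.** Under that allocation, at each $(y,\omega)$ with $\omega\in\Omega_{E,y}$, take the action that a minimizer of $r_E$ prescribes at $y$. By homogeneity of $h_\mu$, this rule has regret $\sum_EV_E$. So the new problem has $V\le\sum_EV_E$, and the procedure's regret exceeds $\rho V$. ∎
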